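# Cryptographically hard sampling designs for Gaussian process regression under localization uncertainty

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask whether the Bayes predictor of a Gaussian field can be approximated in polynomial time when the sampling positions carry Gaussian errors. The field is planar with a fixed squared exponential covariance, readings may be repeated at each position, and the data are drawn from the model itself. The localization and measurement noise levels are known and may grow polynomially with the problem size. Under the learning with errors assumption, we construct a random sampling design, chosen before any reading is taken, with the largest possible gap between statistical and computational performance. At one target point, the mean squared error of the Bayes predictor tends to zero, while no polynomial-time predictor is asymptotically better than the prior mean. If positions may depend on earlier readings, a design with this gap exists if and only if one-way functions exist. The designs are specially constructed, and nothing is claimed for typical designs or for fixed noise levels.**

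## I. Introduction

With exactly known sampling positions, Gaussian process regression computes the optimal predictor from $n$ readings in $O(n^3)$ operations. With noisy positions, the optimal predictor is a ratio of two high-dimensional integrals. Jadaliha, Xu, Choi, Johnson and Li [1] formulated this problem for sensor networks that repeat their measurements at each position. They approximated the integrals by importance sampling and by Laplace's method, and compared the errors and costs.

Other approaches include kriging adjusted for location error [2], Hamiltonian Monte Carlo [3], variational inference [4], and linearization in the position error [5], [6]. Statistical limits of regression with noisy inputs are studied in [7], [8]. This literature regularly calls the posterior intractable. To our knowledge, however, no earlier result excludes an efficient predictor whose error is close to optimal.

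Lower bounds are known for other Bayesian problems. The closest is that of Gupta et al. [9], who show that posterior sampling from linear measurements is hard if one-way functions exist. Their high-dimensional prior is built to encode the one-way function. Bruna and Han [10] give evidence of hardness based on Ising models, and Liu [11] treats signals generated by arbitrary circuits. Here the prior is one fixed stationary field on the plane and all errors are Gaussian. Only the reported positions, the repetition counts and two noise levels can be chosen.

We prove two results, both for noise levels that are polynomial in the problem size. Call a sampling plan *opaque* if the Bayes error at the origin tends to zero while every polynomial-time predictor has error at least the prior variance in the limit. Theorem 12 constructs an opaque plan without feedback under the learning with errors (LWE) assumption. Theorem 13 shows that opaque plans with feedback exist exactly when one-way functions do.

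The construction has three ingredients. Many poorly localized sensors together measure a Gaussian-weighted integral of the field. Many well localized sensors measure the length of its gradient, which can leave a sign undetermined. Finally, on a fine lattice the trapezoidal rule is far more accurate than the interpolation of one lattice value from the others. Between these two accuracies, lattice values act as registers that can be added to one another without being revealed.

The gradient term in the variance is the one used in [5], and the accuracy of the trapezoidal rule is classical [12]. We also borrow planar crossovers [13], the lossy form of LWE [14], the second-moment proof of the leftover hash lemma [15], and Naor's commitment [16]. The use of feedback to compensate for random outcomes is reminiscent of measurement-based computation [17].

Section II collects the tools and Section III states the problem. Sections IV and V build the sampling network. Sections VI and VII prove the two theorems, and Section VIII gives their consequences for approximation methods.

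Throughout, $Z,Z'$ denote independent standard normal variables or vectors, $e_1,e_2$ is the standard basis of $\mathbb R^2$, and TV is total variation distance. Limits are taken as a size parameter $\kappa\to\infty$. *Negligible* means smaller than every inverse power of $\kappa$, and *efficient* means randomized and polynomial-time in $\kappa$. Algorithms carry real numbers to polynomially many binary places, at least $\kappa$. All scales below are inverse polynomial, so we suppress the negligible effect of this rounding.

## II. Preliminaries

### A. Gaussian Processes

Let $f$ be the centered Gaussian process on $\mathbb R^2$ with covariance $e^{-|x-x'|^2/2}$, and let $\Pi$ be its law. Its reproducing kernel Hilbert space has norm

$$\|\psi\|^2=(2\pi)^{-3}\int|\hat\psi(\omega)|^2e^{|\omega|^2/2}\,d\omega. \tag{1}$$

A continuous linear functional $E$ satisfies $|E(\psi)|\le\|\psi\|\,(\operatorname{Var}E(f))^{1/2}$. The Cameron–Martin formula [18] states that, for $\Phi\ge0$,

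$$\int_{F+\psi}\Phi(f)\,\Pi(df)=\int_F\Phi(f+\psi)\,e^{-\langle\psi,f\rangle-\|\psi\|^2/2}\,\Pi(df), \tag{2}$$

where $\langle\psi,f\rangle\sim\mathcal N(0,\|\psi\|^2)$ is linear in $\psi$.

### B. Cryptographic Assumptions

Two sequences of laws are *indistinguishable* if every efficient test has advantage $o(1)$ between them. A polynomial-time function is *one-way* if every efficient algorithm finds a preimage of the image of a uniform input with only negligible probability.

*Definition 1:* The *LWE assumption* is the following statement for every integer $C\ge2$. Let $Q$ be the least prime above $\kappa^C$. Let $\sigma,A_1,A_2,\dots$ be independent and uniform in $\mathbb Z_Q^\kappa$, and let $d_j$ be independent $\mathcal N(0,\kappa^2)$ variables rounded to integers. Then every efficient test has negligible advantage between polynomially many pairs $(A_j,\ A_j\cdot\sigma+d_j \bmod Q)$ and uniform pairs.

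Regev [19] derived this assumption from the worst-case quantum hardness of approximating shortest vector problems within polynomial factors.

*Theorem 2 (from [15], [20]):* If one-way functions exist, there is a polynomial-time map $\mathsf G:\{0,1\}^\kappa\to\{0,1\}^{3\kappa}$ such that every efficient test has negligible advantage between its output on a uniform input and a uniform string. If they do not exist, then for every efficient sampler of pairs $(D,y)$ and every polynomial $p$, some efficient $\mathsf A$ makes $(D,\mathsf A(D))$ lie within $1/p(\kappa)$ of $(D,y)$ in TV for infinitely many $\kappa$.

## III. The Problem Statement

We use the sampling scheme of [1] with localization covariance $\sigma_v^2I$ and measurement variance $\sigma_w^2$. At a *stop*, a sensor takes $m$ position fixes and $m$ readings. Given the average $\bar x$ of the fixes, its true position and its readings are

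$$x=\bar x+\frac{\sigma_v}{\sqrt m}Z,\qquad \bar y^{(i)}=f(x)+\sigma_wZ'_i\quad(1\le i\le m), \tag{3}$$

with independent errors at different stops. This is the conditional law [1, Eq. (19)] with a flat prior on positions.

A *plan* is an efficient algorithm that, given $\kappa$, fixes $\sigma_v,\sigma_w$ and then chooses stops $(\bar x,m)$. The noise levels, their inverses, the coordinates and the total number of readings are bounded by a polynomial in $\kappa$. The plan is *fixed* if it chooses all stops before seeing any reading. Otherwise it may use earlier readings, but it never sees $f$ or a true position. The data $\mathcal D$ consist of the noise levels, the stops, the readings and the plan's random choices.

The target is $y_\star=f(0)$. The choices of the plan cancel in Bayes' rule, so in both cases the Bayes predictor is the predictive mean estimator of [1, Eq. (20)],

$$\mathbb E(y_\star|\mathcal D)=\frac{\int\mu_\star(\mathbf x)\,\pi(\bar{\mathbf y}|\mathbf x)\,\pi(\mathbf x|\bar{\mathbf x})\,d\mathbf x}{\int\pi(\bar{\mathbf y}|\mathbf x)\,\pi(\mathbf x|\bar{\mathbf x})\,d\mathbf x}, \tag{4}$$

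where $\mu_\star(\mathbf x)$ is the kriging predictor for the true positions $\mathbf x$.

*Definition 3:* A plan is *opaque* if $\mathbb E\operatorname{Var}(y_\star|\mathcal D)\to0$ and every efficient predictor $\hat y(\mathcal D)$ satisfies $\liminf\mathbb E(\hat y-y_\star)^2\ge1$.

The predictor $\hat y=0$ has error $1$, so no larger gap is possible.

## IV. Measurements Made by Clusters of Sensors

Let $\mu$ and $1/\varepsilon$ be fixed integer powers of $\kappa$ with $\varepsilon\le\mu^{-50}$. They are chosen in Sections VI and VII. Put

$$\eta=\varepsilon^{C_*},\quad \ell=\ln\frac1\eta,\quad h=\frac{\pi}{2\sqrt\ell},\quad \gamma=\eta^{1.05},\quad\delta=\eta^{2.15},\quad U=\gamma\delta=\eta^{3.2},$$

$$\sigma_v=\eta^{-1},\qquad\lambda=\eta^{-10},\qquad\sigma_w=\lambda\sigma_v .$$

Finitely many factors $\varepsilon^{-O(1)}$ occur below, with exponents independent of $C_*$. The absolute constant $C_*$ is taken so large that each is at most $\eta^{-0.01}$. A quantity is *tiny* if it is $O(\eta^{0.03})$. Let $\Lambda=h\mathbb Z^2\cap[-1/\eta,1/\eta]^2$.

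By Gaussian concentration on unit squares, the following fails with negligible probability.

**(G1)** On $[-2/\eta,2/\eta]^2$, $f$ and its partial derivatives of orders one and two are at most $\ell$ in absolute value.

### A. Three Queries

With $\tau=\sigma_v/\sqrt m$, the mean reading at a stop is $f(\bar x+\tau Z)+\lambda\tau Z'$. The deviations from this mean are independent of everything else and can be generated afresh, so we identify a stop with its mean reading. We group stops into queries, each with an *ideal law* given $f$.

- A *point query* at $p$ with noise $\varsigma\in[\eta^{10},1]$ is one stop with $\tau=\varsigma/\lambda$. Its ideal law is $\mathcal N(f(p),\varsigma^2)$.
- A *gradient query* at $p$ consists of $n'=\eta^{-50}$ stops with $\tau=\eta^{50}$. Ideally they are i.i.d. $\mathcal N\big(f(p),\tau^2(\lambda^2+|\nabla f(p)|^2)\big)$. Their sample variance gives $|\nabla f(p)|^2$ with standard error $O(\eta^5)$.
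- A *sum query* has center $\bar x$, width $\tau\in[\ell,\eta^{-0.6}]$ and noise $\varsigma\in[\eta^4,1]$. Put $\alpha=2\pi\tau^2/h^2$ and $I(f)=\alpha\,\mathbb E_Z[f(\bar x+\tau Z)\mid|Z|\le\ell]$. The query consists of $n'=(\alpha\lambda\tau/\varsigma)^2$ stops, ideally i.i.d. $\mathcal N(I(f)/\alpha,\lambda^2\tau^2)$. Its outcome is $\alpha$ times their mean, an ideally sufficient statistic with law $\mathcal N(I(f),\varsigma^2)$.

Counts are rounded to integers. This changes widths and noise levels by tiny relative amounts, and we use the rounded values.

*Lemma 4:* If $f$ satisfies (G1), the real and ideal laws of a query placed in $[-1/\eta,1/\eta]^2$ are within $O(\eta^4)$ in TV.

*Proof:* Conditioning on $|Z|\le\ell$ at every stop has negligible cost. In a point query, the position error then moves the mean by $O(\ell^2/\lambda)$ standard deviations. In a gradient query, replacing $f(p+\tau Z)$ by $f(p)+\tau\nabla f(p)\cdot Z$ costs $O(n'\tau\ell^3/\lambda)$, and removing the conditioning gives the ideal law.

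For a sum query, let $X=f(\bar x+\tau Z)-I(f)/\alpha$ and let $X'$ be an independent copy. Then $\mathbb EX=0$ and $|X|\le2\ell$. The $\chi^2$ divergence of one stop from its ideal law is

$$\mathbb Ee^{XX'/(\lambda\tau)^2}-1\le16\ell^4/(\lambda\tau)^4 .$$

Additivity of relative entropy and Pinsker's inequality bound the TV distance of the whole query by $O(\tau\ell^3/(\lambda\varsigma))=O(\eta^4)$. ∎

### B. Quadrature and Local Shifts

*Lemma 5:* For a sum query with $|\bar x|_\infty\le1/(2\eta)$, the functional

$$E_{\bar x,\tau}(f)=I(f)-\sum_{z\in\Lambda}e^{-|z-\bar x|^2/(2\tau^2)}f(z)$$

has standard deviation $O(\tau\ell\eta^4)$.

*Proof:* The truncations to $|Z|\le\ell$ and to $\Lambda$ contribute negligibly. Without them, apply Poisson summation to each plane wave in the spectral representation of $f$. The zero dual frequency cancels $I(f)$. By the triangle inequality, the remaining terms have standard deviation at most

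$$\alpha\sum_{\omega'\ne0}\Big(\int\frac{e^{-|\omega|^2/2}}{2\pi}e^{-\tau^2|\omega-\omega'|^2}d\omega\Big)^{1/2}=\frac{\alpha}{\sqrt{1+2\tau^2}}\sum_{\omega'\ne0}\exp\Big(-\frac{\tau^2|\omega'|^2}{2+4\tau^2}\Big).$$

Here $\omega'\in4\sqrt\ell\,\mathbb Z^2$. Since $\tau\ge\ell$, the last sum is $O(e^{-4\ell})$. ∎

*Lemma 6:* There are functions $\chi,\vartheta$, both vanishing on $h\mathbb Z^2\setminus\{0\}$, such that

$$\chi(0)=1,\qquad\|\chi\|=O(\sqrt\ell\,\eta^{-2}),$$

$$\vartheta(\delta e_1)=0,\quad\nabla\vartheta(\delta e_1)=e_1,\quad\vartheta(0)=-\delta(1+O(\delta^2\ell)),\quad\|\vartheta\|=O(\sqrt\ell\,\eta^{-1}).$$

Their second derivatives are $O(\ell)$. The functions and their gradients are negligible for $|x|\ge\ell^2/2$.

*Proof:* By (1), the squared norm of $e^{i\omega\cdot x-|x|^2/(2\ell)}$ is $\frac{\ell^2}{2\ell-1}\exp\frac{\ell|\omega|^2}{2\ell-1}$. This is $O(\ell e^{|\omega|^2/2})$ for $|\omega|^2\le8\ell$.

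Let $\chi$ be the average of these functions over $\omega\in[-\pi/h,\pi/h]^2$. It is a product of two cardinal sines and $e^{-|x|^2/(2\ell)}$, and has the stated properties. Let $\theta(x)=(h/\pi)\sin(\pi x_1/h)e^{-|x|^2/(2\ell)}$, which has norm $O(\sqrt\ell\,\eta^{-1})$. At $\delta e_1$ we have

$$\chi=1+O(\delta^2\ell),\quad\partial_1\chi=O(\delta\ell),\quad\theta=\delta(1+O(\delta^2\ell)),\quad\partial_1\theta=1+O(\delta^2\ell),$$

and $\partial_2\chi=\partial_2\theta=0$. Solving two linear equations gives $\vartheta=(1+O(\delta^2\ell))\theta-\delta(1+O(\delta^2\ell))\chi$. ∎

## V. A Linear Network in the Field

### A. Layout

Each point of $\Lambda$ is a hole point, a site, a register, or ordinary.

The *hole* is $H=\Lambda\cap[-R,R]^2$ with $R=\ell^{0.55}$. The *sites* $z_j$ form $N=\mu^3$ *patches* of $\lceil1/(\mu^2\gamma)\rceil$ points each. Sites are at least $\ell^2$ apart, and each patch has diameter $O(\ell^2\gamma^{-1/2})\le\eta^{-0.53}$.

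Among the *registers* are $J=(2M-1)^2$ *masks*, where $M\sim\ell^{0.6}$ is odd. They lie at

$$\zeta_k=\zeta_0+Sk,\qquad k\in\{0,\dots,2M-2\}^2,\qquad S\sim\ell^{4.8},$$

on a square subgrid of $\Lambda$ of pitch about $\ell^3$. Put $\tau_*=\ell^5$ and $G_k(x)=e^{-|x-\zeta_k|^2/(2\tau_*^2)}$. The point $\zeta_0$ lies on the positive first axis and is chosen so that $G_0(0)\asymp\varepsilon^{-3}U$. Thus $|\zeta_0|\asymp\ell^{5.5}$.

Sites and registers carry formal *values* $V_z$. The value of a patch is the sum of those of its sites, and for patch $i$ we denote it by $-\xi_i$. Each register is *written* once. A write names one or two parents, which are patches or earlier registers, with gains in $[0,\varepsilon^{-4}]$. The new value is minus the gain-weighted sum of the parents' values.

A grid path of writes with gain $1$ copies a value up to sign. The sign can be reversed by cutting one corner of the path diagonally. A register may have two children. We can therefore form copies, sums, differences, and products $cx=c^+x-c^-x$ with $|c|\le1$. Two values $x,y$ can cross in the plane by forming $w=x+y$ and then $w-x$ and $w-y$, as in [13].

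Hence one fixed planar network of degree at most three maps a column input $x$ and a row input $y$ to the column output $x$ and the row output $y+cx$. Only two of its gains depend on $c$. Draw this cell on a square grid, magnified so that distinct paths are well apart and the two parents of an addition are perpendicular neighbors of it.

Tile $N$ columns and at most $\mu$ rows with the cell, on a grid of pitch between $\eta^{-0.6}/2$ and $\eta^{-0.6}$. Feed column $i$ from patch $i$. Row $t$ then ends in a register of value $c_t\cdot\xi$, where $c_t\in[-1,1]^N$ is chosen when that row is written.

Place the array to the right of the masks and join the ends of its last $J$ rows to the masks by disjoint paths. Along the way, halve the pitch repeatedly, keeping it comparable to $\ell^{-2.5}$ times the first coordinate. There is room for this: $J=O(\ell^{1.2})$, each pitch is used for about $\ell^{2.5}$ grid columns, and adjacent masks are about $\ell^{1.8}$ pitches apart. The last write on each path has gain $\varepsilon^{-4}$. If $B_k$ denotes the value $c_t\cdot\xi$ of the row joined to mask $k$, that mask has value $\varepsilon^{-4}B_k$.

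There are $O(\mu^4)\le\varepsilon^{-0.1}$ registers, and the layout has the following property, in which a patch is represented by its center.

**(L)** Each register and its parents lie on a circle, either antipodally or as three corners of a square. The radius $\rho$ lies in $[\ell^3/4,\eta^{-0.6}]$ and is at most $\ell^{-2}$ times the distance of the circle from the origin. All other registers and patches lie outside the concentric circle of radius $1.5\rho$.

### B. Sampling Scheme

*Stage 1.* Make a point query at every ordinary point with noise $\eta^{10}$, and at every register with noise $\varepsilon^{-6}U$. We write $\bar f(p)$ for the outcome of a point query at $p$ in Stages 1 and 2. The *offset* of an ordinary point is $o_z=\bar f(z)$.

*Stage 2.* For each site put $p_j=z_j+\delta e_1$, $a_j=\partial_1f(p_j)$ and $s_j=\operatorname{sgn}a_j$. Make a point query at $z_j$ with noise $U$, point queries at $p_j$ and $p_j+\eta^5e_2$ with noise $\eta^{10}$, and a gradient query at $p_j$.

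Subtract the squared difference quotient in direction $e_2$ from the estimate of $|\nabla f(p_j)|^2$. Let $r_j$ be $\gamma^{-1}$ times the square root of the positive part of the result, and let $y_j=(\bar f(p_j)-\bar f(z_j))/U$. If (G1) holds and all errors are at most $\ell$ standard errors, then

$$r_j=\frac{|a_j|}\gamma,\qquad y_j=\frac{a_j}\gamma+Z_j,\qquad\frac{f(z_j)-\bar f(p_j)}U=-r_js_j, \tag{5}$$

each up to $O(\ell\eta^{1.1})$. The $Z_j$ are independent standard normal variables, independent of $f$.

A site is *live* if $r_j\le2\ell$. A live site has value $-r_js_j$ and offset $\bar f(p_j)$. Any other site has value $0$ and offset $\bar f(p_j)-Ur_j\operatorname{sgn}y_j$. From now on, $s$ is the vector of signs of the live sites. Every value $V_z(s)$ is a linear form in $s$ with known coefficients. Define the product law

$$\nu(s)\propto\exp\sum_{j\text{ live}}r_jy_js_j .$$

*Stage 3.* Carry out the writes, row by row. For a write of $z$, let $w$ equal $1$ at $z$, the gain at each parent (at every site of a parent patch), and $0$ elsewhere.

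Let $x_0$ be the center of the circle in (L). Choose an affine function $\phi$ such that $e^\phi$ equals $\max(w,\varepsilon^{13})$ at the two or three points on the circle, with $|\phi(x_0)|+\rho|\nabla\phi|=O(\ln(1/\varepsilon))$. Put

$$\tilde w(x)=\exp\Big(\phi(x)+\frac{\rho^2-|x-x_0|^2}{2\tau^2}\Big),\qquad\tau^2=\frac{\rho^2}{C\ln(1/\varepsilon)} .$$

For a large absolute constant $C$, we have $\tilde w\le\varepsilon^{13}$ outside radius $1.5\rho$. Across a parent patch, $\ln\tilde w$ varies by $O(\ell\eta^{0.07})$. Hence

$$|\tilde w-w|\le\varepsilon^{12}\text{ at all sites and registers},\qquad\tilde w\text{ is negligible on }H. \tag{6}$$

The function $\tilde w$ is a Gaussian of width $\tau$, centered within $\rho$ of $x_0$, with height between $1$ and $\varepsilon^{-O(1)}$. Make the sum query with that center and width, and multiply its outcome by the height. Choose the noise so that the result $W$ has standard error $\varepsilon^4U$.

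Let $\tilde f$ equal $\bar f$ at ordinary points and registers, the offset at sites, and $0$ on $H$. The offset of $z$ is

$$o_z=W-\sum_{z'\in\Lambda}(\tilde w-w)(z')\tilde f(z')-\sum_{z'\ne z}w(z')o_{z'}. \tag{7}$$

*Outputs.* After each row other than the last $J$, make a point query at its end register $z$ with noise $\varepsilon U$. Subtract $o_z$ and divide by $U$ to obtain $Y_t$. Finally, for each mask make a sum query with center $\zeta_k$, width $\tau_*$ and noise $\varepsilon^{-2}U$. Subtract $\sum_{z\in\Lambda\setminus H}G_k(z)o_z$ and multiply by $\varepsilon^4/U$ to obtain $Y'_k$.

The coefficients $c_t$ may depend on the plan's coins, the Stage 2 data and earlier $Y_t$. Nothing else in the choice of stops depends on the readings. The total number of readings is polynomial in $\kappa$.

There are $O(\ell\eta^{-2})$ queries. By Lemma 4, replacing all of them by their ideal laws changes the joint law of $(f,\mathcal D)$ by $o(1)$ in TV. We make this replacement.

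*Lemma 7:* With probability $1-o(1)$, (G1) and the following conditions hold. We call this event $\mathcal G$.

- **(G2)** Every outcome in Stages 1–3 is within $\ell$ standard errors of its mean. For a gradient query this refers to both the sample mean and the sample variance.
- **(G3)** $|E_{\bar x,\tau}(f)|\le\eta^{3.3}$ for all centers and attainable widths covered by Lemma 5.
- **(G4)** $|\langle\psi,f\rangle|\le\ell\|\psi\|$ for every translate $\psi$ of $\chi$ or $\vartheta$ by a point of $\Lambda$.
- **(G5)** No $|a_j|$ is within $\eta^8$ of a multiple of $\eta^6$. There are at most $\ell^2\mu$ live sites, no two share a patch, and all have $r_j\ge\mu^{-2}$.
- **(G6)** Among the sites with $r_j\in[1,2]$, $\Omega(\mu)$ have $|y_j|\le1$ and at least $\mu^{1/4}$ have $|y_j|\le\mu^{-1/2}$. Also $\sum_{j\text{ live}}e^{-r_j|y_j|}=O(\mu)$. The implied constants are absolute.

*Proof:* Tail bounds and union bounds give (G2) and (G4). Under (G1), $E_{\bar x,\tau}(f)$ is $\eta^{-2}$-Lipschitz in $\bar x$. Thus (G3) follows from Lemma 5 and a union bound over an $\eta^{10}$-net of centers and the at most $\eta^{-2}$ widths.

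The $a_j$ are standard normal with negligible correlations, so we may treat them as independent. There are $\asymp\mu/\gamma$ of them. The density of $a_j/\gamma$ is $O(\gamma)$, and it is $\asymp\gamma$ on $[-3\ell,3\ell]$. By (5), the four parts of (G5) fail with probabilities $O(\mu\eta^2/\gamma)$, $O(1/\ell)$, $O(\ell^2/\mu)$ and $O(1/\mu)$.

The two counts in (G6) have means $\asymp\mu$ and $\asymp\mu^{1/2}$. The sum has mean $O(\mu)$, since $\mathbb Ee^{-r|r+Z|}\le e^{-r^2/2}$. Chebyshev's inequality, applied to the main terms in (5), gives (G6). ∎

Define

$$\Gamma_{kk'}=G_k(\zeta_{k'}),\qquad g_k=\varepsilon^4U^{-1}\sum_{z\in H}G_k(z)f(z).$$

*Lemma 8:* Up to $o(1)$ in TV for the joint law of $(f,\mathcal D)$, the outputs may be generated as

$$Y_t=c_t\cdot\xi(s)+\varepsilon Z_t,\qquad Y'=\Gamma B(s)+g+\varepsilon^2Z', \tag{8}$$

with fresh normal errors.

*Proof:* Work on $\mathcal G$, and call $(f(z)-o_z)/U-V_z(s)$ the error at $z$. At a site that is not live, $\operatorname{sgn}y_j=s_j$. By (5), the absolute errors at all sites therefore sum to $O(\mu\ell\eta^{1.1}/\gamma)$, which is tiny.

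By (6) and (G2), $\sum_{z'}|\tilde w-w|\,|f-\tilde f|=O(\varepsilon^5U)$ for every write. With (7) and (G3), this shows that the errors obey the same linear recursion as the values, with an added term $O(\ell\varepsilon^4)$ at each write.

An error introduced in a cell reaches that cell's outputs with a bounded factor. It then travels unchanged along rows and columns, enters each row at most once with a factor at most $1$, and never passes from a row input to a column output. Hence the error is at most $\varepsilon^{3.5}$ at registers other than masks, and $O(\varepsilon^{-0.5})$ at masks. For every sign vector, we also have

$$|V_z|\le\varepsilon^{-0.5}\text{ away from masks},\qquad|V_z|\le\varepsilon^{-4.5}\text{ at masks}. \tag{9}$$

With (G3), these bounds show that the conditional mean of each output differs from that in (8) by $O(\varepsilon^3)$, which is $O(\varepsilon)$ standard errors. The bound for a given output uses only $f$ and earlier queries. We can therefore couple the at most $\mu$ outputs one after another. ∎

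### C. The Writes Do Not Reveal the Signs

In the *decoupled experiment*, Stages 1–3 are unchanged, but (8) uses a vector $s^*$ in place of $s$. This vector is drawn from $\nu$ after Stage 2, using independent coins.

*Lemma 9:* The laws of $(\mathcal D,f|_H)$ in the real and decoupled experiments are within $o(1)$ in TV.

*Proof:* We compare the decoupled experiment with the experiment (8), in which $\mathcal G$ also has probability $1-o(1)$. Let $L(\mathcal D|f)$ be the product of the likelihoods of the queries in Stages 1–3.

Fix $\mathcal D$ and a sign vector $s$. For each live site, record the interval between consecutive multiples of $\eta^6$ that contains $|a_j|$. Let $b=(b_j)$ list the midpoints of these intervals. Let $F_b$ be the set of fields with signs $s$, midpoints $b$, and $(f,\mathcal D)\in\mathcal G$. For any sign vector $s'$, put

$$\psi=\sum_{j\text{ live}}(s'_j-s_j)\,b_j\,\vartheta(\cdot-z_j)+U\sum_{z\text{ register}}\big(V_z(s')-V_z(s)\big)\chi(\cdot-z).$$

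This function depends only on $(\mathcal D,s,s',b)$ and vanishes on $H$. Adding it changes each live $a_j$ by $(s_j'-s_j)b_j$ plus a negligible amount. When $s_j'\neq s_j$, the main term carries the signed interval containing $a_j$ onto its mirror image. By (G5), every field in $F_b+\psi$ thus has signs $s'$ and midpoints $b$. So these translated sets are disjoint as $(b,s')$ varies.

We claim that, uniformly for $f\in F_b$,

$$L(\mathcal D|f+\psi)\,e^{-\langle\psi,f\rangle-\|\psi\|^2/2}=(1+o(1))\,\frac{\nu(s')}{\nu(s)}\,L(\mathcal D|f). \tag{10}$$

By Lemma 6 and (9), the norms of the terms of $\psi$ sum to $O(\mu\ell^4\gamma/\eta+\varepsilon^{-5}U/\eta^2)$, which is tiny. By (G4), the exponential in (10) is $1+o(1)$.

By (G2), moving the mean of a query by $u\le1$ standard errors changes its log likelihood by $O(u\ell)$. We check each type of query.

- *Stage 1.* The function $\psi$ vanishes at ordinary points. At a register it is $O(\varepsilon^{-4.5}U)$, against noise $\varepsilon^{-6}U$.
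- *Writes.* The values satisfy $\sum wV=0$ for both $s$ and $s'$. So $\sum w\psi$ vanishes, except for a tiny multiple of $U$ when the parent is a patch. By (6), replacing $w$ by $\tilde w$ adds $O(\varepsilon^7U)$. By Lemma 5, the quadrature error of $\psi$ adds a tiny multiple of $U$. The noise is $\varepsilon^4U$.
- *Sites that are not live.* All parameters change negligibly.
- *Precise point queries at a live site.* The value $\psi(p_j)$ is negligible and $\psi(p_j+\eta^5e_2)=O(\gamma\ell^2\eta^{10})$, against noise $\eta^{10}$.
- *The gradient query at a live site.* The mean changes negligibly, and $|\nabla f(p_j)|^2$ changes by $O(\eta^6)$. The variance therefore changes by a relative amount $O(\eta/\sqrt{n'})$. By (G2), the log likelihood changes by $O(\eta\ell)$.
- *The query at a live $z_j$.* By (5), $(f(z_j)-\bar f(z_j))/U$ changes from $y_j-r_js_j$ to $y_j-r_js'_j$, up to tiny errors. The log likelihood gains $r_jy_j(s'_j-s_j)$, up to $\ell$ times a tiny error.

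There are at most $\varepsilon^{-0.1}$ registers and $\ell^2\mu$ live sites, so all the errors sum to $o(1)$. This proves (10).

Let $\Psi(\mathcal D,f|_H)\ge0$, and let $L'(\mathcal D|s,f|_H)$ be the likelihood of the outputs (8). Neither changes when $\psi$ is added to $f$. Sum (2) over the disjoint sets $F_b+\psi$, and use (10) and $\sum_{s'}\nu(s')=1$. This gives

$$\nu(s)\int\Psi L'L\,d\Pi\ \ge\ (1-o(1))\sum_b\int_{F_b}\Psi L'L\,d\Pi .$$

Now sum over $s$ and integrate over $\mathcal D$. The left side becomes the expectation of $\Psi$ in the decoupled experiment. The right side becomes $1-o(1)$ times the expectation of $\Psi1_{\mathcal G}$ in the experiment (8). Taking indicator functions for $\Psi$ completes the proof. ∎

### D. Coupling the Target to the Masks

*Lemma 10:* Under (G1), $\|\Gamma^{-1}g\|_\infty\le\varepsilon^{0.9}$. Moreover, there is a deterministic vector $u$ with $\|u\|_1\le\varepsilon^{-1-o(1)}$ and $\mathbb E(u\cdot g-f(0))^2\to0$.

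*Proof:* Note that $e^{o(\ell)}=\varepsilon^{-o(1)}$. Put $\beta=S/\tau_*^2$. For $z\in H$,

$$\frac{G_k(z)}{G_k(0)}=\frac{G_0(z)}{G_0(0)}\,e^{\beta k\cdot z}=1+o(1),\qquad G_k(0)=\varepsilon^{-3}Ue^{O(\ell^{0.9})}. \tag{11}$$

Hence $\|g\|_2\le\varepsilon e^{o(\ell)}$ under (G1). The matrix $\Gamma$ is a section of the convolution operator on $\mathbb Z^2$ with kernel $e^{-v^2|k|^2/2}$, where $v=S/\tau_*\sim\ell^{-0.2}$. By Poisson summation, its symbol is at least $2\pi v^{-2}e^{-\pi^2/v^2}=e^{-o(\ell)}$. This proves the first claim.

Let $T_M$ be the Chebyshev polynomial, and put

$$P(x)=\Big(\frac{T_M(q(x))}{Mq(x)}\Big)^2,\qquad q(x)=\frac{e^{\beta x}-1}{2\beta R}.$$

Since $M$ is odd, $P$ is a polynomial of degree $2M-2$ in $e^{\beta x}$. Its coefficients have absolute sum $e^{O(M\ln\ell)}=e^{o(\ell)}$. For $|x|\le R$, we have $|x|/(4R)\le|q(x)|\le|x|/R$ and $|T_M(q)|=|\sin(M\arcsin q)|$. With $\Delta=R/M\sim\ell^{-0.05}$, it follows that

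$$P(x)\ge4/\pi^2\quad(|x|\le\Delta),\qquad P(x)\le16\Delta^2/x^2\quad(|x|\le R).$$

Let $\varpi$ be the probability vector on $H$ proportional to $P(z_1)P(z_2)G_0(z)/G_0(0)$. Its normalizing constant is at least $1$. Since $h=o(\Delta)$, it puts mass $1-O(\sqrt\Delta)$ on $|z|_\infty\le\sqrt\Delta$. Jensen's inequality gives

$$\mathbb E\Big(\sum_z\varpi(z)f(z)-f(0)\Big)^2\le\sum_z\varpi(z)\min(2,|z|^2)\to0 .$$

Expanding $P(z_1)P(z_2)$ and using (11) writes $\sum\varpi f$ as $u\cdot g$ with $\|u\|_1\le\varepsilon^{-1}e^{o(\ell)}$. ∎

In the decoupled experiment, $(c_t)$, $(Y_t)$ and $B=B(s^*)$ are generated from the Stage 2 data and independent coins. A *variant* is any experiment that differs only in the rule that generates them from these data and coins.

*Lemma 11:* The plan is opaque if the following two conditions hold.

(a) In the decoupled experiment, some function of $\mathcal D$ equals $B$ with probability $1-o(1)$.

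(b) Some variant, indistinguishable from the decoupled experiment as a law of $(\mathcal D,f(0))$, has the following property. With probability $1-o(1)$ over the Stage 2 data, the conditional law of $((c_t),(Y_t),B+\varepsilon^3Z)$ moves by $o(1)$ in TV when its last block is translated, uniformly over translations with entries at most $\varepsilon^{0.9}$ in absolute value.

*Proof:* By (a) and Lemma 10, the statistic $u\cdot(Y'-\Gamma B)$ can be computed from the data with probability $1-o(1)$ and tends to $f(0)$ in probability. Lemma 9 transfers this to the real experiment. Clipping the estimate at an arbitrarily large constant shows that the Bayes error tends to zero.

Since $\|\Gamma\|\le J$, in the variant we may write

$$Y'=\Gamma(B+\varepsilon^3Z+\Gamma^{-1}g)+Z'',$$

where $Z''$ is an independent normal vector with covariance $\varepsilon^4I-\varepsilon^6\Gamma^2$. Condition on $f$ and on Stages 1 and 2. The outcomes of the writes are then a random function of $(c_t)$ alone. By (b) and Lemma 10, deleting $g$ changes the law of $(\mathcal D,f(0))$ by $o(1)$ in TV.

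The remaining queries involve $f$ only at distance at least $R$ from the origin. Replacing $f$ in them by $f-f(0)e^{-|x|^2/2}$ has negligible effect, because $e^{-R^2/2}$ is negligible. This last field is independent of $f(0)$. So the real law of $(\mathcal D,f(0))$ is indistinguishable from one under which $\mathcal D$ and $f(0)$ are independent.

For an efficient $\hat y$ and a constant $K$, the loss $\min(K,(\hat y-f(0))^2)$ is bounded and efficiently computable. Under independence its mean is at least $\mathbb E\min(K,f(0)^2)$, since a centered interval has the largest normal mass among intervals of its length. Let $\kappa\to\infty$ and then $K\to\infty$. ∎

Given the values $(c_t)$, $(Y_t)$ and $B$ after Stage 2, the rest of a variant can be sampled efficiently, up to $o(1)$ in TV. Indeed, Lemma 4 lets us use real queries in Stages 1–3, and these require $f$ at only polynomially many points.

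## VI. Fixed Sampling Designs

*Theorem 12:* Under the LWE assumption, there is a fixed opaque plan for the planar model (3), with noise levels polynomial in $\kappa$.

*Proof:* Take $\mu=\kappa^2$. Condition on Stage 2 data satisfying (G6) and the parts of (G5) that concern live sites. Then $\max\nu\le e^{-c_0\mu}$ for an absolute constant $c_0\in(0,1)$.

The $j$th factor of $\nu$ has entropy at most $2e^{-r_j|y_j|}$, and its log probability has bounded variance. By (G6) and Chebyshev's inequality, there is an absolute $C_0$ such that, with probability $1-o(1)$, $s^*$ belongs to

$$\mathcal L=\{s:\nu(s)\ge e^{-C_0\mu}\},\qquad|\mathcal L|\le e^{C_0\mu}.$$

Use $T=\lfloor c_0\mu/(14\ln\mu)\rfloor$ rows that are read, followed by the $J$ mask rows. Choose $\varepsilon\le\mu^{-50}$ to be a fixed power of $1/\kappa$ with $\varepsilon^{T/2}\le e^{-2C_0\mu}$. Draw all coefficients independently in advance. In the rows that are read they are uniform on $[0,1]$, and in the mask rows they have density $1-|c|$ on $[-1,1]$. This is a fixed plan.

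Each live site has its own patch, so we index the relevant coefficients by live sites and write $c_t\cdot\xi(s)=\sum_jc_{tj}r_js_j$.

*Condition (a).* For $s\ne s^*$, the variable $c_t\cdot(\xi(s)-\xi(s^*))$ has density at most $\mu^2$. It lies in $[-2\varepsilon\ell,2\varepsilon\ell]$ with probability at most $\varepsilon^{1/2}$. A union bound over $\mathcal L$ shows that, with probability $1-o(1)$, $s^*$ is the only member of $\mathcal L$ that matches every $Y_t$ within $\varepsilon\ell$. It determines $B$.

*The variant.* For $t\le T$, the number $\mu^5r_jc_{tj}$ is uniform on an interval $[0,\mu^5r_j]$ of length at least $\mu^3$. At a total TV cost of at most $T\ell^2\mu\cdot\mu^{-3}=o(1)$, we may generate it as

$$\mu^5r_jc_{tj}=n_{tj}+(u_{tj}+v_{tj})/Q .$$

Here $n_{tj}$, $u_{tj}$ and $v_{tj}$ are independent and uniform on $\{0,\dots,\lfloor\mu^5r_j\rfloor-1\}$, $\{0,\dots,Q-1\}$ and $[0,1)$, and $Q\ge\varepsilon^{-3}$ is a modulus from Definition 1.

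The variant replaces $u_{tj}$ by $A_j\cdot\sigma_t+d_{tj}\bmod Q$, with an independent secret $\sigma_t$ for each row. The whole experiment can be sampled efficiently from the array $(u_{tj})$. The LWE assumption and a hybrid argument over the rows therefore show that the variant is indistinguishable from the decoupled experiment.

*Condition (b).* Condition also on the $A_j$, the secrets and the first $T$ rows. Put $A_*=\sum_js^*_jA_j\bmod Q$. Except with negligible probability all $|d_{tj}|\le\kappa\ell$, and then

$$\mu^5\,c_t\cdot\xi(s^*)=I_t+\frac{(A_*\cdot\sigma_t)\bmod Q}{Q}+O(\varepsilon^2),$$

where the integer $I_t$ has at most $\mu^7$ possible values. Up to $O(T\varepsilon)$ in TV, the outputs $Y_t$ can thus be generated from $A_*$ and $(I_t)$.

By the triangle inequality, it suffices to show that translating one coordinate $k$ of $B+\varepsilon^3Z$ by $y$, with $|y|\le\varepsilon^{0.9}$, costs $o(1/J)$. Fix the coefficients of the other mask rows. Let $\mathcal R$ consist of $A_*$, $(I_t)$, and the other coordinates of $B$ rounded to multiples of $\varepsilon^4$. Up to $O(\mu\varepsilon)$ in TV, all $Y_t$ and all other coordinates of $B+\varepsilon^3Z$ can be generated from $\mathcal R$.

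The number of possible values of $\mathcal R$ is at most

$$Q^\kappa\mu^{7T}(\mu^2\varepsilon^{-4})^J\le e^{(c_0/2+o(1))\mu}.$$

Let $s,s'$ be independent draws from the law of $s^*$ given $\mathcal R$. Averaged over $\mathcal R$, the probability that $s=s'$ is at most this number times $\max\nu$, hence at most $e^{-c_0\mu/3}$.

The coefficient vector $c$ of mask row $k$ is independent of $(s^*,\mathcal R)$. Let $p$ be the density of $c\cdot\xi(s^*)+\varepsilon^3Z$ given $(c,\mathcal R)$. Let $p_{s,s'}$ be the density of $c\cdot(\xi(s)-\xi(s'))+\varepsilon^3(Z-Z')$, with $c$ random. Expanding the square gives

$$\mathbb E\|p-p(\cdot-y)\|_2^2=\mathbb E\big[2p_{s,s'}(0)-p_{s,s'}(y)-p_{s,s'}(-y)\big].$$

If $s\ne s'$, then $p_{s,s'}$ is $\mu^4$-Lipschitz, because the triangular density is $1$-Lipschitz and $r_j\ge\mu^{-2}$. If $s=s'$, the bracket is at most $\varepsilon^{-3}$. The right side is therefore at most $2\mu^4\varepsilon^{0.9}+\varepsilon^{-3}e^{-c_0\mu/3}$.

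Both densities have negligible mass outside one interval of length $\mu^2$. By Cauchy–Schwarz, their expected $L^1$ distance is $O(\mu^3\varepsilon^{0.45})=o(1/J)$. This proves (b), and Lemma 11 applies. ∎

## VII. Sampling Designs with Feedback

*Theorem 13:* For the planar model (3), with polynomially bounded noise levels and plans that may use earlier readings, the following are equivalent.

1. One-way functions exist.
2. An opaque plan exists.
3. For some plan and some polynomial $p$, the mean squared error of every efficient predictor exceeds the Bayes error by at least $1/p(\kappa)$ for all large $\kappa$.

*Proof:* Clearly 2 implies 3.

*3 implies 1.* Suppose that one-way functions do not exist, and fix a plan and $p$. The pair formed by the rounded data and by $y_\star$, clipped to $[-\kappa,\kappa]$, is efficiently samplable. We round well beyond the precision used by the plan. Since each reading contains Gaussian noise of at least inverse polynomial size, the discarded digits are independent of everything else up to negligible TV, and they change the Bayes error negligibly.

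Apply Theorem 2 with a sufficiently large polynomial, and average polynomially many clipped outputs of $\mathsf A(\mathcal D)$. For infinitely many $\kappa$, this approximates the conditional mean with squared error less than $1/p(\kappa)$. So 3 fails.

*1 implies 2.* We use the commitment of [16]. Its seed consists of a string $\varrho\in\{0,1\}^{3\kappa}$, bits $b_1,\dots,b_\kappa$, and strings $\omega_1,\dots,\omega_\kappa\in\{0,1\}^\kappa$. Its output is

$$\mathsf C=\big(\varrho,\ (\mathsf G(\omega_i)\oplus b_i\varrho)_{i\le\kappa}\big).$$

Except with probability $2^{-\kappa}$, $\varrho$ is not the sum of two outputs of $\mathsf G$, and then $\mathsf C$ determines $b$. By Theorem 2, $(\mathsf C,b)$ is indistinguishable from a pair of independent uniform strings.

Fix a polynomial-size NAND circuit for $\mathsf C$. Choose $\mu$ so that $\mu^{1/4}$ exceeds the number of input and output bits plus $\kappa$ times the number of gates. Put $\varepsilon=\mu^{-50}$ and $K=\lceil\frac12\log_2(1/\varepsilon)\rceil$.

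After Stage 2, the plan selects $\lfloor\mu^{1/4}\rfloor$ sites with $r_j\in[1,2]$ and $|y_j|\le\mu^{-1/2}$, each the only live site in its patch. It halts if this is impossible. In the decoupled experiment, the bits $(1+s_j^*)/2$ at these sites are within $O(\mu^{-1/4})$ of uniform, so we treat them as uniform.

Up to a known constant, a row can produce any linear form in these bits with coefficients in $[-1,1]$. To do so, divide each coefficient by $2r_j$ and give all other patches coefficient zero. Designate some of the bits as the seed.

The plan maintains, for each wire of the circuit, a known affine form in the bits that equals the value of the wire. Its linear coefficients lie in $[-1,1]$. At a gate with inputs $x,y$, take $K$ unused bits $v_0,\dots,v_{K-1}$ and read $2^{-K}X$, where

$$X=x+y+\sum_{i<K}2^iv_i .$$

Since $2^K\varepsilon\le2\sqrt\varepsilon$, rounding recovers $X$ except with negligible probability. If $X$ is even then $x\oplus y=v_0$, and otherwise $x\oplus y=1-v_0$. Hence

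$$\operatorname{NAND}(x,y)=1-\tfrac12\big(x+y-(x\oplus y)\big)$$

is again a known affine form with linear coefficients in $[-1,1]$.

Given the seed and all earlier gates, $X$ is within $2^{1-K}$ of uniform on $\{0,\dots,2^K-1\}$. Thus the integers read at all gates are jointly within $o(1)$ of independent uniform integers that are independent of the seed.

After the last gate, read each bit of $\mathsf C$. For large $\kappa$ we have $8JK\le\kappa$, so we can assign distinct bits $b_{k,1},\dots,b_{k,8K}$ of $b$ to each mask. Choose the mask rows so that $B_k=\sum_i2^{-i}b_{k,i}$ minus a fixed constant. Fewer than $\mu$ rows are used.

With probability $1-o(1)$, the data determine $\mathsf C$, hence $b$, hence $B$. This is condition (a) of Lemma 11.

For (b), replace the integers $X$ by independent uniform ones, and then replace $\mathsf C$ by an independent uniform string. The resulting variant is indistinguishable from the decoupled experiment. In it, $B$ is independent of $((c_t),(Y_t))$ and uniform on a grid of spacing at most $\varepsilon^4$ in a unit cube. Hence $B+\varepsilon^3Z$ is within $O(J\varepsilon)$ of a uniform point of the cube plus the same noise. Translating that law by a vector with entries at most $\varepsilon^{0.9}$ costs at most $J\varepsilon^{0.9}=o(1)$. Lemma 11 completes the proof. ∎

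## VIII. Error and Complexity Analysis

*Corollary 14:* Suppose that one-way functions exist. Consider planar data sets with $n$ readings whose noise levels and coordinates are at most $n$. No algorithm running in time polynomial in the input size approximates (4) on all such data sets with root mean square error at most $0.99$, where the prior standard deviation is $1$.

*Proof:* The plan of Theorem 13 produces data sets of this kind. By the triangle inequality, the algorithm would predict $y_\star$ with root mean square error at most $0.99+o(1)$, contradicting opacity. ∎

Under LWE, Theorem 12 gives the same failure on average over data drawn from the model at positions chosen in advance. It applies to importance sampling with polynomially many samples and to the Laplace estimators of [1] with any polynomial-time search for the mode. It also applies to the methods of [2]–[6] whenever they are run for polynomial time.

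*Remark 15:* There is no conflict with the error orders in [1, Table I], whose constants depend on the number of sensors and on the data. The theorems show that, under the stated assumptions, those orders cannot be turned into a guarantee that is polynomial uniformly over networks. With exact positions, kriging attains the Bayes error for every plan. The hardness is therefore due to localization uncertainty.

## IX. Conclusion

In the planar squared exponential model, noisy positions can make the data determine a field value while hiding it from every efficient predictor. This happens for a design fixed in advance under LWE, and for a design with feedback exactly when one-way functions exist.

The constructions use polynomially large noise levels, very unequal repetition counts and polynomials of very high degree. They limit general guarantees and do not describe the accuracy of approximations on ordinary networks. Whether the same gap occurs with fixed $\sigma_v$ and $\sigma_w$ remains open.
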